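# Optimal Rates of Contiguous Test Plans for Quantitative Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of $d\le n/2$ defective items among $n$ items arranged on a line, where each test reports the number of defectives in an interval. The optimal nested test plan can be run with such tests and needs $d\log_2(n/d)+O(d)$ of them. We ask what is gained by keeping the tests contiguous but letting them cross. We show that the optimal worst-case number of contiguous tests is $d\log_{9/4}(n/d)+O(d+\log n)$, which determines the leading constant whenever both $d$ and $n/d$ grow. For $d=2$, the optimum is $\log_\psi n+O(\log\log n)$, where $\psi$ is the real root of $\psi^3=\psi^2+1$. For randomized plans that never err, the optimal expected number is $\frac23 d\log_2(n/d)+O(d+\log n)$. The constants $9/4$ and $2/3$ both come from a lattice structure that contiguous tests impose on the set of consistent configurations.

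***Index Terms***: Quantitative group testing, adaptive test plan, contiguous tests, nested test plan, correlation inequality.

## I. Introduction

### A. Nested Test Plans

In quantitative group testing, a population of $n$ items contains $d$ defectives, and a test on a group returns the number of defectives in it. A plan is *nested* if each tested group is contained in, or disjoint from, every earlier one. Aigner and Schughart [1] determined the least worst-case number $N(n,d)$ of tests for nested plans. Wang, Zhao, and Chuah [2] gave the optimal nested plan explicitly, together with the formula
$$N(n,d)=ld+\lceil n/2^l\rceil-1,\qquad l=\lceil\log_2(n/d)\rceil-1,\tag{1}$$
for $d\le n/2$. Thus a nested plan extracts about one bit per test.

### B. Contiguous Test Plans

One reason given in [2] for preferring nested plans is that their groups can be kept contiguous. In spectrum sensing, for instance, a band of adjacent channels is measured with a single filter. Two bands, however, may overlap without either containing the other. This raises the question studied here: *if contiguity is the actual constraint, how much is lost by also requiring nesting?*

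Something is already lost at $(n,d)=(6,3)$, where $N(6,3)=5$. Test $\{1,2,3\}$. Outcomes $0$ and $3$ end the search, and outcomes $1$ and $2$ are symmetric. After outcome $1$, test the crossing group $\{2,3,4\}$. The nine remaining configurations split into classes of sizes $1$, $4$, and $4$, and two single-item tests resolve each class. Four contiguous tests therefore suffice.

### C. Main Results

We show that the split $1:4:4$ governs the general problem. When $d$ and $n/d$ both grow, the best contiguous plan extracts $\log_2(9/4)\approx1.17$ bits per test in the worst case (Theorem 1). In the same regime, the best zero-error randomized plan extracts $3/2$ bits per test in expectation (Theorem 3). For two defectives we also determine the worst-case rate, which is the smaller number $2\log_2\psi\approx1.10$ (Theorem 2).

It follows that the optimal nested plan is within an absolute constant factor of every contiguous plan. Its gap of order $\log d$ to unrestricted plans is therefore a cost of contiguity itself.

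### D. Discussion of Related Work

*1) Restricted and unrestricted tests.* Testing only prefixes of the line amounts to locating the jumps of a monotone function by evaluating it. Hassin and Megiddo [3] solved this problem in the worst case, and Karp [4] studied parallel, average-case, and randomized versions. Interval tests have been considered with Boolean outcomes [5] and in non-adaptive sparse recovery [6], where a line requires a number of measurements linear in $n$. We know of no earlier worst-case bound below (1) for adaptive quantitative tests on single intervals.

With arbitrary groups and $2\le d\le n/2$, the optimal order is $d\log(n/d)/\log d$ (see Bshouty [7]). For two defectives, a line of work including [8] led to the sharp asymptotic value of about $1.266\log_2 n$, due to Florin, Ho, and Jiang [9]. Exact values for up to ten tests are given in [10]. Karimi *et al.* [11] improved on nested plans in the average case when the total weight is two. These plans use groups that are not intervals.

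*2) Connection with feedback coding and correlation inequalities.* Several of our ingredients have precedents. Bisection is used to isolate the defectives in [7]. Deferring the resolution of ambiguous sums goes back to Gaarder and Wolf [12], and a version of it appears in [11]. Querying at a quantile of a posterior distribution is Horstein's idea [13]. The lower bounds for general $d$ use Daykin's inequality, a case of the four functions theorem [14].

## II. Problem Formulation

The items are $1,\dots,n$. The unknown defective set $\mathcal D$ has known size $d$, with $1\le d\le n/2$. Larger $d$ is handled by exchanging defective and good items.

**Definition 1.** An adaptive test plan is *contiguous* if every tested group has the form $\{a+1,\dots,b\}$.

Let $C(n,d)$ be the least worst-case number of tests of a deterministic contiguous plan that identifies $\mathcal D$. Let $\bar C(n,d)$ be the infimum, over randomized contiguous plans that always identify $\mathcal D$, of the expected number of tests for the worst $\mathcal D$. The plan of [2] can always test an initial segment of its current group, so $\bar C\le C\le N$. Throughout, $L=\lceil\log_2(n/d)\rceil$.

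**Lemma 1.** Contiguous tests can find disjoint intervals of sizes $2^{L_1},\dots,2^{L_d}$, with $L_i\le L$ and one defective in each, using at most
$$d-1+\tfrac12\sum_i(L-L_i)$$
tests.

*Proof:* Append dummy good items to reach $d2^L$ items, and cut the line into $d$ intervals of size $2^L$. Their counts are found with $d-1$ tests. While some interval contains two or more defectives, test its left half and split it. Each such test halves the interval of at least two defectives. ∎

Suppose now that the defectives $x_1<\dots<x_d$ are known to lie in disjoint intervals $X_1,\dots,X_d$. We call $X_1\times\dots\times X_d$ a *box*. The *candidate set* $S$ consists of the points of the box that agree with all later outcomes.

The number of defectives in $\{1,\dots,c\}$ is $i-1+\mathbf 1[x_i\le c]$, where $X_i$ is the last interval starting at or before $c$ (take $i=1$ if there is none). Hence every contiguous test is equivalent to a query
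$$\mathbf 1[x_i\le a]-\mathbf 1[x_j\le b],\tag{2}$$
possibly with $i=j$.

Conversely, any query (2) takes at most one test. Clip $a$ to $[\min X_i-1,\max X_i]$, clip $b$ likewise for $X_j$, and test the items between the two thresholds. In particular, if $i\ne j$, $A$ is an initial segment of $X_i$, and $B$ is a final segment of $X_j$, then one test reveals
$$\mathbf 1[x_i\in A]+\mathbf 1[x_j\in B].\tag{3}$$
A single indicator $\mathbf 1[x_i\le a]$ is obtained by testing a prefix.

## III. The Performance of Optimal Contiguous Test Plans

### A. Deterministic Plans

**Theorem 1.** There is an absolute constant $c$ such that, for all $1\le d\le n/2$,
$$d\log_{9/4}\lfloor n/d\rfloor\le C(n,d)\le d\log_{9/4}(n/d)+c\,(d+\log_2 n).$$

The proof is given in Section IV. The constant $c$ that it yields is large, so the upper bound is of asymptotic interest.

### B. Deterministic Plans for Two Defectives

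For fixed $d$, the error term in Theorem 1 has the same order as the main term. The next theorem settles the first nontrivial fixed value. Let $\psi=1.4655\ldots$ be the real root of $\psi^3=\psi^2+1$, known as the supergolden ratio.

**Theorem 2.** For $n\ge4$,
$$\log_\psi\lfloor n/2\rfloor\le C(n,2)\le\log_\psi n+O(\log\log n).$$

The proof is in Appendix C. It also shows that $\limsup_{n\to\infty}C(n,d)/N(n,d)<1$ for every fixed $d\ge2$.

### C. Randomized Plans

**Theorem 3.** For all $1\le d\le n/2$,
$$\frac{2d}{3}\log_2\lfloor n/d\rfloor\le\bar C(n,d)\le\frac{2d+1}{3}\,\lceil\log_2(n/d)\rceil+2d.$$

The proof is in Appendix D. When $d$ is unknown, all three upper bounds hold with one extra test, made on the whole line.

### D. The Approximation Ratio of the Optimal Nested Plan

In (1), put $u=n/(d2^l)\in(1,2]$. Since $u\le1+\log_2u$ on this range,
$$N(n,d)\le d(l+u)\le d\log_2(2n/d)\le3d\log_2\lfloor n/d\rfloor .$$
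Theorem 1 therefore gives $N(n,d)<4\,C(n,d)$ for all $d\le n/2$. Together with (1), it also gives
$$\frac{N(n,d)}{C(n,d)}\longrightarrow\log_2\frac94=1.1699\ldots\qquad\text{as } d\to\infty \text{ and } n/d\to\infty .$$

## IV. Properties of Contiguous Tests and Proof of Theorem 1

### A. Properties of Contiguous Tests

Start from a box, and let $S$ be the candidate set after any sequence of contiguous tests. For a further query (2), let $u$, $v$, and $w$ be the fractions of $S$ on which it equals $1$, $-1$, and $0$, respectively.

*Properties:*

- **[P1]** $w\ge2\sqrt{uv}$.
- **[P2]** $\max\{u,v,w\}\ge4/9$.
- **[P3]** The distribution $(u,v,w)$ has entropy at most $3/2$ bits.

Property [P1] holds because $S$ is a distributive lattice, and the other two follow from it. The proofs are in Appendix A.

### B. A Round of Tests with Bounded Loss

To match [P2], the tests must retain at most about $4/9$ of the candidates on geometric average. Put $\kappa=\ln(9/4)<1$. If a test reduces the candidate set from $S$ to $S'$, define its *loss* as
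$$\kappa+\ln(|S'|/|S|).$$
The loss is at most $\kappa$ and may be negative. For any sequence of tests leading from $S$ to $S'$,
$$\kappa\cdot(\text{number of tests})=\ln(|S|/|S'|)+\text{total loss}.\tag{4}$$

A query (3) on two independent events of probability $2/3$ has loss at most zero. Its outcome $1$, however, makes the two coordinates dependent. We confine the dependence by pairing one coordinate, the *pivot*, with a succession of fresh *partners*.

**Lemma 2.** Suppose the candidate set is a box. Choose $K\ge1$ partners whose intervals have sizes $m_1,\dots,m_K\ge2$, and a pivot whose interval has size $m\ge32^K$. There is an adaptive sequence of contiguous tests, called a *round*, such that for all outcomes:

1. the final candidate set is a box;
2. the interval of partner $j$ ends with size at most $\frac34m_j$;
3. the total loss is at most $700+16\sum_j1/m_j$.

The essential point is that the constant does not depend on $K$. The round is constructed in Appendix B.

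### C. Proof of Theorem 1

For the lower bound, restrict $\mathcal D$ to have one defective in each of $d$ disjoint intervals of size $\lfloor n/d\rfloor$. By [P2], every test has an outcome that retains at least $4/9$ of the candidates. A plan with $k$ tests must therefore satisfy $(4/9)^k\lfloor n/d\rfloor^d\le1$.

For the upper bound, first apply Lemma 1. Call a coordinate *live* if its interval has at least two items. Let $r$ be the current number of live coordinates and $m$ the current largest interval size. While $r\ge2$ and $m\ge32$, run a round with a largest interval as pivot and with
$$K=\min\{\lfloor\tfrac15\log_2m\rfloor,\ r-1\}.$$
The partners are the $K$ leftmost live coordinates other than the pivot. Afterwards, finish by binary search, which takes at most $\max\{L,5d\}$ tests.

We count the rounds. By part 2 of Lemma 2, a coordinate whose interval has size at most $2^s$ can be a partner at most $3s$ more times.

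First consider the rounds with $K=r-1$. Take two coordinates that are live at the start of the last such round. At least one of the two is a partner in every such round, so there are at most $6L$ of these rounds.

For the other rounds, let epoch $k\ge0$ be the period during which rounds start with $2^k\le\frac15\log_2m<2^{k+1}$. Let $e_k$ be the number of coordinates that cease to be live during it. A partner in this epoch is among the $K+1\le2^{k+1}$ leftmost live coordinates, and it remains so for as long as it is live. Hence at most $e_k+2^{k+1}$ distinct coordinates are partners during the epoch, each at most $30\cdot2^k$ times.

A round with $K<r-1$ in epoch $k$ uses at least $2^k$ partners. The epoch therefore contains at most $30(e_k+2^{k+1})$ such rounds. Summing over $k$ with $2^k\le L/5$ gives at most $30d+24L$. In all, there are at most $30(d+L)$ rounds.

For a fixed coordinate, the terms $1/m_j$ over all rounds sum to at most $\frac12\sum_{i\ge0}(3/4)^i=2$. The total loss, including the final binary search, is therefore $O(d+L)$. Put $\gamma=\log_{9/4}2>1/2$. By (4) and Lemma 1, the number of tests is at most
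$$\tfrac12\sum_i(L-L_i)+\gamma\sum_iL_i+O(d+L)\le\gamma dL+O(d+L).$$
Since $L\le\log_2(n/d)+1$, the theorem follows. ∎

## V. Comparison between Nested, Contiguous, and Unrestricted Plans

Table I lists the leading terms of the optimal worst-case number of tests for deterministic plans.

**Table I.** Leading terms, with constants rounded.

| Test plans | $d=2$, $n\to\infty$ | $d\to\infty$, $n/d\to\infty$ |
|---|---|---|
| Nested | $2\log_2n$ [1], [2] | $d\log_2(n/d)$ [1], [2] |
| Contiguous | $1.813\log_2n$ (Theorem 2) | $0.855\,d\log_2(n/d)$ (Theorem 1) |
| Unrestricted | $1.266\log_2n$ [9] | $\Theta(d\log(n/d)/\log d)$ [7] |

In the regime of the last column, crossing intervals save $14.5\%$ of the tests of the optimal nested plan. With randomization, the expected saving over $N(n,d)$ is one third. These gains require arbitrary intervals. They do not apply when each group must be a single IP prefix, since two prefix groups never cross.

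## VI. Conclusion

Nesting is not without loss among contiguous plans, but the loss is bounded. We determined it asymptotically for two defectives and whenever both $d$ and $n/d$ grow. The leading constant of $C(n,d)$ remains open for fixed $d\ge3$ and for $d$ proportional to $n$. We also do not know whether the $\log\log n$ term in Theorem 2 is necessary.

## Appendix A: Proof of the Properties of Contiguous Tests

### 1. Proof of [P1]

A box is a distributive lattice under coordinatewise maximum $\vee$ and minimum $\wedge$. Daykin's inequality (see [14]) states that any subsets $\mathcal A,\mathcal B$ of a finite distributive lattice satisfy
$$|\mathcal A|\,|\mathcal B|\le|\mathcal A\vee\mathcal B|\,|\mathcal A\wedge\mathcal B|,$$
where $\mathcal A\vee\mathcal B=\{x\vee y:x\in\mathcal A,\ y\in\mathcal B\}$, and similarly for $\wedge$.

Write a query (2) as $U-U'$, with $U$ and $U'$ threshold indicators. Every threshold indicator satisfies
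$$U(x\vee y)=\min\{U(x),U(y)\},\qquad U(x\wedge y)=\max\{U(x),U(y)\}.$$
So each of the outcome sets $\{U=1,U'=0\}$, $\{U=0,U'=1\}$, and $\{U=U'\}$ is closed under $\vee$ and $\wedge$. The candidate set $S$ is an intersection of such sets and is closed as well.

For the next query, let $S_{ab}=\{x\in S:U(x)=a,\ U'(x)=b\}$. Then $S_{10}\vee S_{01}\subseteq S_{00}$ and $S_{10}\wedge S_{01}\subseteq S_{11}$. Hence
$$|S_{10}|\,|S_{01}|\le|S_{00}|\,|S_{11}|\le\tfrac14(|S_{00}|+|S_{11}|)^2,$$
which is [P1].

### 2. Proof of [P2]

Suppose $u,v,w<4/9$. Then $u+v>5/9$, and $(\frac49-u)(\frac49-v)>0$ gives
$$uv>\tfrac49(u+v)-\tfrac{16}{81}>\tfrac4{81}.$$
By [P1], $w>4/9$, a contradiction.

### 3. Proof of [P3]

We may assume $w<1$. With $h$ the binary entropy function, the entropy equals $h(w)+(1-w)\,h(u/(u+v))$. The standard bound $h(p)\le2\sqrt{p(1-p)}$ (see [15]) and [P1] show that the second term is at most $2\sqrt{uv}\le w$. It is also at most $1-w$, so it is at most $1/2$. The first term is at most $1$. ∎

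## Appendix B: Proof of Lemma 2

Probabilities refer to the uniform distribution on the current candidate set. Let $x$ be the pivot, $X$ its current interval of possible values, and $y_j$ the $j$th partner.

### 1. The tests

A *left paired test* with parameter $p\in[2/3,3/4]$ takes an unused partner $j$ and reveals $\mathbf 1[x\in A]+\mathbf 1[y_j\in B]$. Here $A$ is the longest initial segment of $X$ with probability at most $p$, and $B$ consists of the last $\lfloor pm_j\rfloor$ items of the partner's interval. A *right paired test* is its mirror image. Both are queries (3). Since $m_j\ge2$, both $B$ and its complement $B^c$ in the partner's interval are nonempty and have size at most $\frac34m_j$.

The outcomes act as follows.

- Outcome $2$ replaces $X$ by $A$ and confines $y_j$ to $B$.
- Outcome $0$ replaces $X$ by $X\setminus A$ and confines $y_j$ to $B^c$.
- Outcome $1$ leaves $X$ unchanged. It confines $y_j$ to $B^c$ if $x\in A$ and to $B$ otherwise. We *mark* the gap between $A$ and $X\setminus A$, if both are nonempty.

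Let $Z$ be the number of marked gaps between consecutive items of the current $X$. Given $x$, the other coordinates range over a product of intervals, and this product changes only when $x$ crosses a mark. So the candidate set is a box whenever $Z=0$. An unused partner is always uniform and independent of $x$.

A *median test* asks on which side of the $\lceil Z/2\rceil$th mark $x$ lies. It leaves at most $\lfloor Z/2\rfloor$ marks.

### 2. The round

Let $t$ be the number of unused partners, and put $g=e^{(Z-t)/250}$.

> **Algorithm 1 (one round)**
>
> 1. While $t\ge400$, do one of the following.
>    - If $Z\ge t$, make a median test.
>    - If $Z<t$, set $\delta=g/60$. Consider the longest initial segment and the longest final segment of $X$ with probability less than $1/2$. They are disjoint, so one of them contains at most $Z/2$ marks. Choose that side. Make a paired test on that side with $p=\frac23+\delta$. If the outcome is $2$, make a second paired test on the same side with $p=\frac23+3\delta$.
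> 2. Make median tests until $Z=0$.
> 3. Bisect the interval of each unused partner once.

The parameters are admissible, because $\delta<1/60$ when $Z<t$. Parts 1 and 2 of the lemma are immediate. Each partner is used once, at most $K$ marks are made, and each median test removes a mark. Hence the round has at most $2K$ tests.

### 3. Rounding errors

Let $S_0$ be the initial box. Suppose the round ends with fewer than $|S_0|/\sqrt m$ candidates. By (4), its loss is at most $2K\kappa-\frac12\ln m$, which is negative because $m\ge32^K$ and $32>(9/4)^4$.

We may therefore assume that at least $|S_0|/\sqrt m$ candidates remain throughout. At most $|S_0|/m$ candidates share a value of $x$, so each value of $x$ always has probability at most $m^{-1/2}$.

In a paired test, the events $x\in A$ and $y_j\in B$ are then independent, with probabilities within $m^{-1/2}$ and $1/m_j$ of $p$, respectively. Each outcome probability is thus within $m^{-1/2}+1/m_j$ of its nominal value $p^2$, $2p(1-p)$, or $(1-p)^2$. The nominal values are at least $1/16$. So the loss exceeds the *nominal loss*, computed from these values, by at most $16(m^{-1/2}+1/m_j)$. Over the round, these errors total at most
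$$16K\,32^{-K/2}+16\sum_j1/m_j\le3+16\sum_j1/m_j.\tag{5}$$

For $p=\frac23+\eta$, the nominal loss of outcome $2$ is
$$2\ln(1+\tfrac32\eta)\le3\eta.$$
The nominal loss of either other outcome is at most
$$\ln\big[(1+\tfrac32\eta)(1-3\eta)\big]\le-\tfrac32\eta .$$

### 4. The nominal loss

Consider one iteration of step 1. Let $\ell$ be its nominal loss, taking $\ell=\kappa$ for a median test, and let $g'$ be the new value of $g$. We bound $D=\ell+2(g'-g)$.

An iteration with paired tests raises $Z-t$ by at most $3$, so it satisfies
$$2(g'-g)\le2g\,(e^{3/250}-1)\le g/40.\tag{6}$$

*Case 1: a median test.* Here $Z\ge t\ge400$. So $g\ge1$ and $g'\le e^{-200/250}g\le g/2$. Thus $D\le\kappa-1<0$.

*Case 2: paired tests, with outcomes other than $(2,2)$.* With one test, $\ell\le-\frac32\delta$. With two, $\ell\le3\delta-\frac92\delta$. Either way $\ell\le-g/40$, and (6) gives $D\le0$.

*Case 3: outcomes $(2,2)$.* Here $\ell\le12\delta=g/5$. Outcome $2$ conditions the distribution of $x$ on $A$. The new $X$ is therefore a segment on the chosen side whose probability at the start of the iteration was at most $\frac{41}{60}\cdot\frac{43}{60}<\frac12$. It contains at most $Z/2$ marks.

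- If $Z\ge400$, then $g'\le e^{-198/250}g\le g/2$, so $D\le g/5-g<0$.
- If $Z<400$, then (6) gives $D\le g\le e^{(400-t)/250}$.

Only the last possibility can give $D>0$, and it occurs at most once for each $t\ge400$. Hence the sum of $D$ over all iterations is at most $\sum_{i\ge0}e^{-i/250}\le251$. Initially $g\le1$, so the nominal loss of step 1 is at most $253$.

Paired tests are started only when $Z-t\le-1$, so $Z\le t+2$ after every iteration. Step 1 thus ends with $t\le399$ and $Z\le401$. Steps 2 and 3 use at most $9+399$ tests, each with loss below $1$. Adding (5), and noting that $253+408+3<700$, proves part 3. ∎

## Appendix C: Proof of Theorem 2

### 1. The lower bound

Let $\lambda=\psi^2=2.1478\ldots$. Squaring $\psi^3=\psi^2+1$ gives
$$(\lambda-1)\lambda^2=2\lambda+1.\tag{7}$$

A *staircase* is a list of rectangles $A_1\times B_1,\dots,A_r\times B_r$ such that, for $i<j$, all of $A_i$ precedes all of $A_j$ and all of $B_i$ precedes all of $B_j$. The sets $A_i$ and $B_i$ need not be intervals.

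Every outcome of a query (2) turns a staircase into a staircase. Indeed, the outcome either intersects it with a product set, or concatenates its intersections with a lower-left quadrant and the opposite upper-right quadrant.

For a staircase with $T$ points whose largest rectangle has $M$ points, put
$$\mu=\min\{T/2,\ T-M\},\qquad Q=\mu(T-\mu).$$

**Lemma 3.** If a staircase can be resolved with $k$ queries (2), then
$$T\le\lambda^k\qquad\text{and}\qquad\lambda^kT+Q\le(\lambda-1)\lambda^{2k}.$$

*Proof:* For $k=0$ we have $T\le1$ and $Q=0$, so both bounds hold. For $k\ge1$, measure all sizes in units of $\lambda^{k-1}$. By induction, the parameters $T',Q'$ of each outcome of the first query satisfy
$$T'\le1,\qquad T'+Q'\le\lambda-1.\tag{8}$$
By (7), we must show that $T\le\lambda$ and $\lambda T+Q\le2\lambda+1$. If $T\le2$, both hold because $Q\le T^2/4\le1$.

Assume $T=2+z^2$ with $z>0$. By (8), all three outcomes are nonempty, so the query involves both coordinates. A point with outcome $1$ and a point with outcome $-1$ are ordered oppositely in the two coordinates, and hence lie in the same rectangle. So both of these outcomes lie wholly within one rectangle $R$.

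The query cuts $R$ into four rectangles. Let $u,v$ be the sizes of those with outcomes $\pm1$, and let $s_1\le s_2$ be the sizes of the other two. Then $s_1s_2=uv$.

Outcome $0$ is the staircase obtained by replacing $R$ with the last two rectangles. Denote its parameters by $T_0,\mu_0,Q_0$. Since it contains two rectangles of size at least $s_1$, we have $\mu_0\ge s_1$. Therefore
$$Q_0\ge s_1(T_0-s_1)\ge s_1s_2=uv.$$
Also $u,v\le1$ implies $u+v\le1+uv$. By (8),
$$T=T_0+u+v\le T_0+1+Q_0\le\lambda .$$

Next, $T_0\le1$ gives $z^2\le u+v-1\le uv$. The part of the original staircase outside $R$ has size
$$T_0-s_1-s_2\le1-2\sqrt{uv}\le1-2z.$$
Thus $\mu\le1-2z\le T/2$, and
$$Q\le(1-2z)(1+2z+z^2)\le1-3z^2.$$
As $\lambda<3$, we conclude that $\lambda T+Q\le2\lambda+1$. ∎

Place one defective in each half of the line. Lemma 3, applied to the resulting single rectangle, gives $\lambda^{C(n,2)}\ge\lfloor n/2\rfloor^2$. This is the lower bound.

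### 2. The upper bound

The outcomes may shrink one interval faster than the other, so we adapt the cuts to the shape of the box. Let
$$f(\alpha)=\alpha\log_2(1+2^{-1/\alpha}),\qquad0<\alpha\le1.$$
We have $f(\alpha)=\alpha\varphi(1/\alpha)$ with $\varphi(s)=\log_2(1+2^{-s})$. Since $\varphi>0$, $\varphi'<0$, and $\varphi''>0$, it follows that $f'>0$ and $f''>0$.

Let $J=[\log_2\frac43,\log_2\frac32]$, an interval symmetric about $1/2$. Since $f(1/\log_23)<\log_2\frac43$ and $f(1)=\log_2\frac32$, the inverse $G=f^{-1}$ is defined on $J$ and satisfies $1/\log_23<G\le1$. By compactness, $G$ is Lipschitz and $G''\le-c_1$ on $J$, for some constant $c_1>0$.

For $\ell_1,\ell_2\ge0$, define
$$V(\ell_1,\ell_2)=\max_{\tau\in J}\{G(\tau)\ell_1+G(1-\tau)\ell_2\}.\tag{9}$$
Then $V(\ell,0)=V(0,\ell)=\ell$. The identity $1+\psi^{-2}=\psi$ shows that $G(1/2)=1/(2\log_2\psi)$. By concavity, $V(\ell,\ell)=\ell/\log_2\psi$.

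Consider a box with sides $a,b\ge2$, and put $\ell_1=\log_2a$ and $\ell_2=\log_2b$. Let $\tau^*$ attain the maximum in (9), and set
$$\alpha=G(\tau^*),\quad\beta=G(1-\tau^*),\quad p=\frac1{1+2^{-1/\alpha}},\quad q=\frac1{1+2^{-1/\beta}}.$$
Then $p,q\in[2/3,3/4]$. Make the query (3), with $A$ the first $\lfloor pa\rfloor$ items of the first interval and $B$ the last $\lfloor qb\rfloor$ items of the second. If the outcome is $1$, also ask whether $x_1\in A$.

This step ends in a box, and it lowers $\ell_1,\ell_2$ by amounts $\Delta_1,\Delta_2\in[\log_2\frac43,2]$. By the choice of $p$ and $q$,
$$\alpha\Delta_1=\tau^*+\mathbf 1[x_1\notin A]+O(1/a),\qquad\beta\Delta_2=1-\tau^*+\mathbf 1[x_2\notin B]+O(1/b).$$
So the step uses at most $\alpha\Delta_1+\beta\Delta_2+O(1/a+1/b)$ tests.

Since $G''\le-c_1$, the expression maximized in (9) is at most $V(\ell_1,\ell_2)-\frac{c_1}2(\ell_1+\ell_2)(\tau-\tau^*)^2$. Since $G$ is Lipschitz,
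$$G(\tau)\Delta_1+G(1-\tau)\Delta_2=\alpha\Delta_1+\beta\Delta_2+O(|\tau-\tau^*|).$$
Subtracting and maximizing over $\tau$ gives
$$V(\ell_1-\Delta_1,\ell_2-\Delta_2)\le V(\ell_1,\ell_2)-\alpha\Delta_1-\beta\Delta_2+O\!\left(\frac1{\ell_1+\ell_2}\right).$$
Hence the number of tests in the step exceeds the decrease of $V$ by at most $O(1/a+1/b+1/(\ell_1+\ell_2))$.

Start from the box of Lemma 1 and repeat the step until one side has size $1$. Then finish by binary search, which takes at most $V+1$ tests for the current value of $V$. The terms $1/a$ and $1/b$ sum to $O(1)$, because both sides shrink geometrically. The terms $1/(\ell_1+\ell_2)$ sum to $O(\log(L+1))$, because $\ell_1+\ell_2\in[2,2L]$ falls by at least a constant at each step.

The box is thus resolved with $V(L_1,L_2)+O(\log(L+1))$ tests. Since $G>1/2$,
$$V(L_1,L_2)+\tfrac12(L-L_1)+\tfrac12(L-L_2)\le V(L,L)=L/\log_2\psi.$$
Adding the cost of Lemma 1 therefore proves the upper bound. ∎

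For any fixed $d\ge2$, apply this procedure to $\lfloor d/2\rfloor$ pairs of coordinates after Lemma 1, and use binary search on any remaining coordinate. Each pair costs $L/\log_2\psi+o(L)$ tests in place of $2L$. This proves the remark after Theorem 2.

## Appendix D: Proof of Theorem 3

For the lower bound, draw the defectives uniformly from a box with $d$ sides of size $\lfloor n/d\rfloor$, and fix the random choices of the plan. Given any history, the configuration is uniform on the candidate set. By [P3], the next outcome has conditional entropy at most $3/2$ bits. The outcomes determine the configuration, so the chain rule gives
$$d\log_2\lfloor n/d\rfloor\le\tfrac32\,\mathbb E[\text{number of tests}].$$
Averaging over the random choices proves the bound.

For the upper bound, apply Lemma 1 and number the items of interval $i$ from $0$ to $2^{L_i}-1$. Choose independent uniform shifts $r_i$ in the same ranges, and put $z_i=x_i+r_i$. For every fixed configuration, the lowest $L_i$ binary digits of the numbers $z_i$ are independent fair bits. Once its higher digits are known, each digit of $z_i$ equals $1-\mathbf 1[x_i\le a]$ for a known $a$.

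Read the digit of weight $2^{L_i}$ of each $z_i$, using $d$ tests in all. Then, for $s=L-1,\dots,0$, read the digits of weight $2^s$ of all $z_i$ with $L_i>s$, as follows. Query the difference of two unknown digits, using (2). A nonzero difference determines both. A zero difference shows that they are equal, and we treat them from then on as one unknown fair bit. If a single unknown bit remains, read it directly.

The expected number $E_j$ of tests for $j$ bits satisfies
$$E_0=0,\qquad E_1=1,\qquad E_j=1+\tfrac12E_{j-1}+\tfrac12E_{j-2}.$$
By induction, $E_j\le(2j+1)/3$. The expected total is therefore at most
$$d-1+\tfrac12\sum_i(L-L_i)+d+\tfrac23\sum_iL_i+\tfrac13L\le\frac{2d+1}3L+2d.\qquad∎$$
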